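# Bandit Learning that Ignores Herding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study standard bandit algorithms in the avg-herding model of Tang and Ho, where each rating of an arm is pulled toward the average of its earlier ratings. If the strength $L$ of the pull is below one, long-run averages rank the arms correctly, so a learner may hope to ignore the bias. We determine what this costs. Thompson sampling tolerates no herding: in the linear model, its worst-case regret is $\Theta(T/(\ln T)^{(1-L)/L})$ for every $L\in(0,1)$. On a fixed instance, its regret is polynomial exactly when the best arm, shown with an all-negative history, is rated below the equilibrium of the runner-up. In contrast, UCB1 keeps logarithmic regret on all instances if and only if $L\le 3/8$. We give the exact regret exponent of both algorithms on every instance. We then find the optimal regret, including its leading constant, for index rules that use only the number and average of the ratings, and for unrestricted algorithms. Both are logarithmic in $T$, but they can differ by an arbitrarily large factor.

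## 1 Introduction

A bandit learner repeatedly chooses one of several arms and uses the outcomes to improve later choices. Its regret is the reward lost relative to always choosing the best arm. When outcomes are independent, UCB and Thompson sampling have logarithmic regret on each instance and regret $O(\sqrt{T\ln T})$ in the worst case [1, 2].

On content and review platforms the outcomes are ratings, and raters are influenced by earlier ratings [13]. Tang and Ho [15] capture this with the *avg-herding* model. A user rates an arm positively with probability $F(\theta,\rho)$, where $\theta$ is the quality of the arm and $\rho$ is its current average. They assume that the slope of $F$ in $\rho$ is at most some $L<1$. Their algorithm, Avg-UCB, knows $F$ and has regret $O((\ln T)^{\max\{1,1/(2-2L)\}})$. UCB and Thompson sampling, run on the biased ratings, appear only as baselines in a simulation.

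These baselines deserve a closer look. Under the same assumptions each average converges, and a better arm has a higher limit. An algorithm that treats the ratings as independent is therefore aiming at the correct arm. *How much herding can it safely ignore?*

In this paper we answer this question for both baselines. Any positive amount of linear herding raises the worst-case regret of Thompson sampling to $T$ divided by a power of $\ln T$, and we find that power. On a fixed instance, whether it fails is decided by one value of $F$, the chance that the best arm is rated positively after an all-negative history. UCB1 behaves differently. It is safe on all instances up to slope $3/8$, and its largest regret exponent is $8L-3$ between $3/8$ and $1/2$.

We next ask what a safe algorithm must pay. Enlarging the confidence bound around the average, as Avg-UCB does, can give logarithmic regret for every $L<1$, and we find the best constant obtainable in this way. An algorithm that also uses the order of the ratings can do better by an unbounded factor. We give one that is asymptotically optimal. It needs no bound on the slope, so it also covers the non-convex case left open in [15].

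## 2 Related Work

**Learning from herding feedback.** Our model is that of [15]. Xie et al. [16] bound the convergence speed of average ratings under linear herding. Knyazev and Oosterhuis [11] study consistency and propose estimators that subtract the influence of the running average from each rating. Algorithm 1 builds on that idea. Xu et al. [17] treat contextual bandits with an unknown conformity weight and evaluate oblivious algorithms experimentally. Faw et al. [5] report linear regret for standard algorithms under affinity bias, which can make a worse arm look best. In our setting the limiting order of the arms is always correct.

**Bandit algorithms under misspecification.** The closest work is by Fan and Glynn [4]. They show that optimized UCB algorithms can have polynomial regret when the reward law is misspecified, including through serial dependence, and they describe the regret tail by a ratio of rate functions. The form of our exponent and the trapping argument for index rules come from their work. The UCB half of Theorem 4.3 adapts them to urns. Salomon et al. [14] analyze UCB with too small an exploration constant, which corresponds to $L=0$ in Theorem 4.7. Honda and Takemura [10] show that a poor prior can give Thompson sampling polynomial regret. Our analysis of Thompson sampling uses the waiting-time argument of Agrawal and Goyal [1].

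**Urn processes.** The ratings of one arm form an urn process of Hill, Lane and Sudderth [9]. Its large deviation principle is due to Franchini [6]. To our knowledge, the herding thresholds, the worst-case order for Thompson sampling, and the two optimal constants of Section 5 are new.

## 3 Problem Setting

There are $K\ge2$ arms with unknown qualities in $(0,1)$, labeled so that $\theta_1>\theta_2\ge\dots\ge\theta_K$. Let $\Delta_k=\theta_1-\theta_k$. In each round the learner plays an arm and observes a binary rating.

**User feedback model.** Let $S_{k,n}$ be the number of positive ratings among the first $n$ ratings of arm $k$. Put $\rho_{k,n}=S_{k,n}/n$, with $\rho_{k,0}=0$ as in [15]. The next rating is positive with probability $F(\theta_k,\rho_{k,n})$. We regard the $K$ rating sequences as drawn independently in advance, and drop $k$ when discussing one arm. The *count* of an arm is the number of times it has been played. Unless stated otherwise, we assume:

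- **A1.** $F:(0,1)\times[0,1]\to(0,1)$ is continuous and strictly increasing in $\theta$.
- **A2.** $F$ is non-decreasing and $L$-Lipschitz in $\rho$, with $L<1$.

Then $F(\theta,\cdot)$ has a unique fixed point $\mu(\theta)$, the *equilibrium*, which is strictly increasing in $\theta$. Write $\mu_k=\mu(\theta_k)$. The *linear model*, Example 1 of [15], is
$$F(\theta,\rho)=(1-L)\theta+L\rho,\qquad \mu(\theta)=\theta .$$

**Algorithms.** An *index rule* $U$ plays each arm once. In each later round $t$ it plays an arm maximizing $U(\rho,n,t)$, where $\rho$ and $n$ are the arm's average and count. UCB($\beta$) uses $U=\rho+\sqrt{\beta\ln t/n}$, and UCB1 is the case $\beta=2$. Thompson sampling (TS) draws a fresh sample from $\mathrm{Beta}(1+S_{k,n},1+n-S_{k,n})$ for each arm $k$ at its current count $n$, and plays the arm with the largest sample.

**Regret notions.** Let $N_k(T)$ be the count of arm $k$ after $T$ rounds. The regret is $R(T)=\sum_k\Delta_k\mathbb E N_k(T)$. An algorithm is *consistent* for $F$ if $R(T)\le T^{o(1)}$ on every instance. We write $\mathrm{kl}$ for the Bernoulli relative entropy. The positive constants $c,C$ may change from line to line and never depend on time or counts.

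## 4 Bandits with Oblivious Algorithms

We first measure how likely a good arm is to look bad. We then convert this into regret. Proofs not given in full here are in Appendix B.

### 4.1 Rare events in feedback generation

Fix $\theta$ and let $f=F(\theta,\cdot)$. Let $\Phi$ be the set of non-decreasing 1-Lipschitz functions $\varphi$ on $[0,1]$ with $\varphi(0)=0$. These are the possible shapes of the path $j/n\mapsto S_j/n$. Define
$$\mathcal C_\theta(\varphi)=\int_0^1\mathrm{kl}\big(\varphi'(s),f(\varphi(s)/s)\big)\,ds,\qquad I_\theta(x)=\inf_{\varphi\in\Phi:\ \varphi(1)\le x}\mathcal C_\theta(\varphi).$$

**Lemma 4.1** (Franchini [6]). *For closed $A\subseteq[0,1]$,*
$$\limsup_n \tfrac1n\ln\mathbb P(\rho_n\in A)\le-\inf\{\mathcal C_\theta(\varphi):\varphi(1)\in A\}.$$
*For relatively open $A$, the reverse inequality holds with $\liminf$.*

The following estimates will locate the thresholds.

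**Lemma 4.2.** *Let $\mu=\mu(\theta)$ and $0<d\le\mu$.*

*(a) $I_\theta(\mu-d)>0$. For each $\delta>0$, $\mathbb P(|\rho_n-\mu|\ge\delta)\le Ce^{-cn}$.*

*(b) $I_\theta(\mu-d)\ge2(1-2L)d^2$ if $L<1/2$, and $I_\theta(\mu-d)\ge c\,d^{1/(1-L)}$ if $L>1/2$.*

*(c) $I_\theta(x)\ge\mathrm{kl}(x,f(0))$ for $x\le f(0)$, with equality at $x=0$.*

*(d) In the linear model, $I_\theta(\theta-d)\le Cd^{1/(1-L)}$ and*
$$\limsup_{d\to0}\frac{I_\theta(\theta-d)}{d^2}\le\frac{(1-2L)_+}{2\theta(1-\theta)}.$$

*(e) $I_\theta(x)$ is jointly continuous on $(0,1)\times(0,1]$.*

*The constants in (b) and (d) do not depend on $d$.*

### 4.2 The regret exponent

An arm with count $n$ and average $x$ needs about $e^{nJ_y(x)}$ rounds to produce a sample or an index above $y$, where
$$J_y(x)=\mathrm{kl}(x,y)\mathbf 1\{x<y\}\ \text{ for TS},\qquad J_y(x)=(y-x)_+^2/\beta\ \text{ for UCB}(\beta).$$
For either algorithm, define
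$$\alpha=\inf_{0\le x<\mu_2}\frac{I_{\theta_1}(x)}{J_{\mu_2}(x)}.$$
Lemma 4.2(a) gives $\alpha>0$.

**Theorem 4.3.** *For TS and for UCB($\beta$), $R(T)=O(\ln T)$ if $\alpha>1$, and $R(T)=T^{1-\alpha+o(1)}$ if $\alpha\le1$.*

*Proof Sketch.* If the best arm has average $x$ after $\ln T/J_{\mu_2}(x)$ ratings, it is abandoned for the rest of the horizon. This has probability about $T^{-I_{\theta_1}(x)/J_{\mu_2}(x)}$. An exponential moment bound shows that all other delays together are of no larger order. □

**Remark 4.4.** The proof divides the mistakes into a group of expected size $O(\ln T)$ and a group that is almost surely finite. The polynomial regret on a fixed instance thus comes from rare runs, which a simulation can miss.

### 4.3 The tolerance of Thompson sampling

Although $\alpha$ is defined by a variational problem, for TS the sign of $\alpha-1$ is explicit.

**Theorem 4.5.** *Let $q=F(\theta_1,0)$. The regret of TS is $O(\ln T)$ if $q>\mu_2$, and $T^{o(1)}$ if $q=\mu_2$. If $q<\mu_2$, it is $T^{1-\alpha+o(1)}$ with*
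$$\alpha\le\frac{\ln(1-q)}{\ln(1-\mu_2)}<1.$$

*Proof.* Taking $x=0$ in Lemma 4.2(c) gives $\alpha\le\ln(1-q)/\ln(1-\mu_2)$. If $q\ge\mu_2$, the same lemma gives $\alpha\ge\inf_{x<\mu_2}\mathrm{kl}(x,q)/\mathrm{kl}(x,\mu_2)$. This equals one when $q=\mu_2$. When $q>\mu_2$, the ratio is continuous, exceeds one, and diverges as $x\uparrow\mu_2$, so $\alpha>1$. Apply Theorem 4.3. □

In the linear model, regret is therefore polynomial exactly when $L$ exceeds the relative gap $(\theta_1-\theta_2)/\theta_1$. We now turn to the gap-independent bound. It needs a separate analysis, because the hardest instances change with $T$.

**Theorem 4.6.** *In the linear model with any $L\in(0,1)$, TS satisfies*
$$\sup_{\theta}R(T)=\Theta\!\left(\frac{T}{(\ln T)^{(1-L)/L}}\right).$$
*If the qualities are independent and uniform on $(0,1)$, its expected regret is $\Omega(T/(\ln T)^{3(1-L)/L})$. The constants depend only on $K$ and $L$.*

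*Proof Sketch.* One early negative rating produces about $n^L$ negative ratings among the first $n$. Suppose the two best qualities are within $\varepsilon$ of one, where $\varepsilon$ is a small multiple of $n^{L-1}$. TS reads these negatives as independent evidence and abandons the best arm for $e^{\Omega(n^L)}$ rounds. With $n^L$ of order $\ln T$, it loses order $\varepsilon T$ with constant probability. For the upper bound, we show that the chance of such a trap against an arm with gap $\Delta$ is at most $C\exp(-c\Delta^{L/(1-L)}\ln T)$, uniformly over instances. □

The lower bound uses the convention $\rho_0=0$ only to make a negative first rating likely. If first ratings are unbiased, the same proof with $\theta_1=1-\varepsilon/4$ gives worst-case regret $\Omega(T/(\ln T)^{2(1-L)/L})$.

### 4.4 The tolerance of UCB

**Theorem 4.7.** *UCB($\beta$) has regret $O(\ln T)$ for every $F$ satisfying A1–A2 and every instance if and only if*
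$$L\le\frac12-\frac1{4\beta}.$$
*The supremum of $\lim_T\ln R(T)/\ln T$ over these $F$ and instances is $\big(1-2\beta(1-2L)_+\big)_+$. Both statements also hold within the linear model.*

*Proof.* For $L<1/2$, Lemma 4.2(b) gives
$$\alpha\ge2\beta(1-2L)\inf_{x<\mu_2}\Big(\frac{\mu_1-x}{\mu_2-x}\Big)^2=2\beta(1-2L)\frac{\mu_1^2}{\mu_2^2}.$$
Hence $\alpha>2\beta(1-2L)_+$ for every $L<1$. Conversely, take the linear model with $\theta_1=1/2$ and $x=1/2-d$. Let $\theta_2\uparrow1/2$ and then $d\to0$. By Lemma 4.2(d), $\alpha$ comes arbitrarily close to $2\beta(1-2L)_+$. Apply Theorem 4.3. □

For UCB1 the threshold is $3/8$. For $L\ge1/2$, no constant $\beta$ keeps the exponents away from one.

## 5 Bandits with Herding-Aware Algorithms

We now let the learner know $F$, as in [15], and ask for the least regret of a consistent algorithm. The proofs are in Appendix C.

### 5.1 Using only the count and the average

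Call an index rule *regular* if it has three properties:

- $U$ is non-decreasing in $\rho$ and $t$.
- $U(\rho,n,t)\ge\rho$.
- For each $\rho$, $\max_{t/2\le n\le t}U(\rho,n,t)\to\rho$ as $t\to\infty$.

UCB($\beta$) and KL-UCB [8] are regular. So is Avg-UCB in the linear model.

**Theorem 5.1.** *Every consistent regular index rule satisfies, on every instance,*
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\sum_{k\ge2}\frac{\Delta_k}{I_{\theta_1}(\mu_k)}.$$
*There is a regular index rule for which $R(T)/\ln T$ converges to this value on every instance.*

### 5.2 Using the order of the ratings

A low average can result from a few early negative ratings that were then copied. The order of the ratings distinguishes this from persistent dissatisfaction. Algorithm 1 computes a KL-UCB bound and inverts $F$ along the observed history. Put
$$\delta_{n,t}=\frac1{n^2\,t\ln^2(t+1)},\qquad Q(\rho,n,t)=\max\{q\in[\rho,1]:n\,\mathrm{kl}(\rho,q)\le\ln(n/\delta_{n,t})\}.$$

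> **Algorithm 1: Path-UCB**
>
> Play each arm once. In each later round $t$:
> 1. For each arm $k$, with count $n$, compute
> $$V_k=\sup\Big\{\vartheta\in(0,1):\frac1n\sum_{j=0}^{n-1}F(\vartheta,\rho_{k,j})\le Q(\rho_{k,n},n,t)\Big\},\qquad\sup\emptyset=0.$$
> 2. Play an arm maximizing $V_k$.

The next theorem does not assume A2, so an arm may have several equilibria. We use the theorem of [9] that, for a continuous urn function, the average converges almost surely to a fixed point of that function. Denote this possibly random limit by $\rho_{k,\infty}$.

**Theorem 5.2.** *Assume only A1. On every instance, Path-UCB satisfies*
$$\lim_{T\to\infty}\frac{R(T)}{\ln T}=\sum_{k\ge2}\Delta_k\,\mathbb E\left[\frac1{\mathrm{kl}\big(\rho_{k,\infty},F(\theta_1,\rho_{k,\infty})\big)}\right].$$
*No consistent algorithm has a smaller $\liminf$ on any instance. In the linear model, Path-UCB also has worst-case regret $O(\sqrt{KT\ln T}/(1-L))$.*

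To compare the results, take the linear model with $L>1/2$, two arms, fixed $\theta_1$ and a small gap $\Delta$. Lemma 4.2(b, d) gives the following orders as $T\to\infty$.

| Learner | Regret |
|---|---|
| Avg-UCB (upper bound in [15]) | $\Delta^{-L/(1-L)}(\ln T)^{1/(2-2L)}$ |
| Best consistent regular index rule | $\Delta^{-L/(1-L)}\ln T$ |
| Best consistent algorithm | $\Delta^{-1}\ln T$ |

The extra power of $\ln T$ in [15] is thus unnecessary. The dependence on the gap is optimal among regular index rules, and improves once the order of the ratings is used.

## 6 Discussion on the Applications

The hard instances for TS have several items with nearly perfect ratings, a familiar situation on review platforms. Take the linear model with $L=0.3$ and qualities $0.95$ and $0.9$. Theorem 4.5 gives $\alpha\le\ln0.335/\ln0.1<0.48$, so the regret of TS eventually exceeds $T^{0.52}$. UCB1 has logarithmic regret on the same instance.

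The results also suggest what a platform should measure and store. For TS, the relevant measurement is how users rate a good item shown with an all-negative history. For UCB, it is the slope of their response to the displayed average. Under strong herding, keeping the ratings in order can reduce regret by an unbounded factor relative to any consistent regular index rule.

## 7 Conclusion and Future Work

We have determined when UCB and Thompson sampling can ignore avg-herding, how much they lose when they cannot, and the least regret of learners that account for it.

Some questions remain. At $\alpha=1$ we prove only $R(T)=T^{o(1)}$. Theorem 4.6 is asymptotic, and for small $L$ our lower bound takes effect only at very long horizons. Theorem 5.1 concerns deterministic indices, and we do not know whether randomized indices obey the same bound.

## A Useful Lemmas

**Lemma A.1 (Coupling).** *Two rating processes with feedback functions $f\le\tilde f$ and with $S_m\le\tilde S_m$ can be coupled so that $S_n\le\tilde S_n$ for all $n\ge m$.*

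*Proof.* Generate both ratings at each step from one uniform variable. If the sums are equal, $f\le\tilde f$ preserves their order. Otherwise one step cannot reverse it. □

For $y\in(0,1)$, let $\pi_{k,n}$ be the probability, given the ratings, that the TS sample of arm $k$ at count $n$ exceeds $y$.

**Lemma A.2 (Posterior tails).** *We have $\pi_n=\mathbb P(\mathrm{Bin}(n+1,y)\le S_n\mid S_n)$. Moreover:*

*(a) $\pi_n\le e^{-n\,\mathrm{kl}(\rho_n,y)}$ if $\rho_n\le y$, and $1-\pi_n\le e^{-n\,\mathrm{kl}(\rho_n,y)}$ if $\rho_n\ge y$.*

*(b) $\pi_n\ge\frac{1-y}{n+1}e^{-nJ_y(\rho_n)}$, with $J_y$ as for TS.*

*Proof.* The sample is distributed as the $(S_n+1)$-th smallest of $n+1$ uniform variables, which gives the identity. For $B\sim\mathrm{Bin}(n,y)$ it follows that
$$(1-y)\mathbb P(B\le S_n)\le\pi_n\le\mathbb P(B\le S_n),\qquad1-\pi_n\le\mathbb P(B\ge S_n).$$
Chernoff's bound gives (a). For (b), if $\rho_n\le y$, use $\mathbb P(B=S_n)\ge e^{-n\,\mathrm{kl}(\rho_n,y)}/(n+1)$. Otherwise $S_n$ is at least the mode $\lfloor(n+1)y\rfloor$ of $B$, which has mass at least $1/(n+1)$. □

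Call a round of TS *low* if all $K$ samples are at most $y$.

**Lemma A.3 (Waiting and trapping for TS).** *Condition on all rating sequences.*

*(a) The expected number of low rounds in which arm $k$ has count $n$ is at most $1/\pi_{k,n}-1$.*

*(b) Let $W=\sum_{m\ge0}(1/\pi_{2,m}-1)$, and let $n,M$ be positive integers. If $W\le M/4$ and $\pi_{1,m}\le1/(4T)$ for $n\le m\le n+M$, then $N_1(T)\le n+M$ with probability at least $1/2$.*

*Proof.* (a) Consider the rounds in which arm $k$ has count $n$ and all other samples are at most $y$. In each, its own sample exceeds $y$ with conditional probability $\pi_{k,n}$. When that happens the arm is played and its count changes. The low rounds are thus dominated by the number of failures before a first success.

(b) By (a) and Markov's inequality, with probability at least $3/4$ there are at most $M$ low rounds. With probability at least $3/4$, no sample of arm 1 exceeds $y$ in the first $T$ rounds while its count lies in $[n,n+M]$. On both events, leaving this range would require $M+1$ low rounds. □

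**Lemma A.4 (Trapping for index rules).** *Fix a regular index rule, an instance, and $y<\mu_2$. There is $c>0$ such that, for all $x$ and $1\le n\le T$, the inequality $U(x,n,T)<y$ implies $R(T)\ge c(T-n)\mathbb P(\rho_{1,n}\le x)$.*

*Proof.* By Lemma 4.2(a), for some $m_0$ the event that $\rho_{2,m}\ge y$ for all $m\ge m_0$ has positive probability. By Lemma A.1, this remains true given that the first $m_0$ ratings are positive. So $E=\{\inf_{m\ge1}\rho_{2,m}\ge y\}$ has positive probability, and it is independent of arm 1.

On $E\cap\{\rho_{1,n}\le x\}$, the index of arm 2 is always at least $y$, while the index of arm 1 at count $n$ is below $y$ through round $T$. Hence $N_1(T)\le n$. □

## B Proofs for Oblivious Algorithms

### B.1 Proof of Lemma 4.1

We include the short argument for our setting. Let $\varphi_n\in\Phi$ interpolate $j/n\mapsto S_j/n$ linearly. For fair independent ratings, Mogulskii's theorem [3, Section 5.1] says that $\varphi_n$ satisfies a large deviation principle in the uniform norm with rate $\int\mathrm{kl}(\varphi',1/2)$. Put
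$$H(\varphi)=\int_0^1\Big[\varphi'\ln\big(2f(\varphi/s)\big)+(1-\varphi')\ln\big(2-2f(\varphi/s)\big)\Big]ds .$$
This is bounded because $f$ stays away from 0 and 1. It is continuous on $\Phi$: under uniform convergence, the derivatives converge weakly in $L^2$ and the logarithms converge strongly in $L^2$.

For $j\ge1$ and $s\in[j/n,(j+1)/n]$, we have $|\varphi_n(s)/s-\rho_j|\le1/j$. The likelihood ratio of the rating process to fair ratings is therefore $\exp(nH(\varphi_n)+O(\ln n))$, uniformly over paths. By Varadhan's lemma [3, Section 4.3], this tilt changes the rate to $\int\mathrm{kl}(\varphi',1/2)-H(\varphi)=\mathcal C_\theta(\varphi)$. Finally, apply the continuous map $\varphi\mapsto\varphi(1)$. □

### B.2 Proof of Lemma 4.2

For $\varphi\in\Phi$, set $\psi(s)=\varphi(s)-\mu s$ and $e(s)=\varphi'(s)-f(\varphi(s)/s)$. Then $|\psi'|\le L|\psi|/s+|e|$, so $(s^{-L}|\psi|)'\le s^{-L}|e|$ almost everywhere. Also $s^{-L}|\psi(s)|\to0$ as $s\to0$. We have $|e|\le1$, and Pinsker's inequality gives $2\int e^2\le\mathcal C_\theta(\varphi)$. With $G_\varepsilon=\int_\varepsilon^1s^{-2L}ds$, Cauchy–Schwarz yields
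$$|\varphi(1)-\mu|\le\frac{\varepsilon^{1-L}}{1-L}+\sqrt{G_\varepsilon\,\mathcal C_\theta(\varphi)/2}\qquad(0<\varepsilon<1).\tag{1}$$

*(a), (b).* Suppose $|\varphi(1)-\mu|\ge d>0$. Choosing $\varepsilon^{1-L}=(1-L)d/2$ gives $\mathcal C_\theta(\varphi)\ge d^2/(2G_\varepsilon)>0$. With Lemma 4.1, this proves (a). If $L>1/2$, then $G_\varepsilon\le\varepsilon^{1-2L}/(2L-1)$, which gives the second bound in (b). For the first, let $\varepsilon\to0$ in (1).

*(c).* The function $h(u)=\mathrm{kl}(u,f(0))\mathbf 1\{u<f(0)\}$ is convex and non-increasing. Since $f\ge f(0)$, Jensen's inequality gives $\mathcal C_\theta(\varphi)\ge\int h(\varphi')\ge h(\varphi(1))$. For $x=0$ the only admissible path is $\varphi=0$, whose cost is $\mathrm{kl}(0,f(0))$.

*(d).* Let $\varphi=0$ on $[0,\varepsilon]$ and $\varphi(s)=\theta s-\theta\varepsilon^{1-L}s^L$ afterward. Then $e=0$ on $(\varepsilon,1]$, so the cost is $\varepsilon\,\mathrm{kl}(0,f(0))$. Taking $\varepsilon=(d/\theta)^{1/(1-L)}$ proves the first claim.

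For the second, fix $\varepsilon$ and take $\psi=0$ on $[0,\varepsilon]$ and
$$\psi(s)=-\frac d{G_\varepsilon}\,s^L\int_\varepsilon^su^{-2L}du\qquad(s>\varepsilon).$$
For small $d$, the path $\varphi=\theta s+\psi$ lies in $\Phi$ and ends at $\theta-d$. It has $e(s)=-ds^{-L}/G_\varepsilon$ for $s>\varepsilon$ and $e=0$ before. As $d\to0$, both arguments of $\mathrm{kl}$ tend uniformly to $\theta$. The cost is therefore $(1+o(1))d^2/(2\theta(1-\theta)G_\varepsilon)$. Finally, $1/G_\varepsilon\to(1-2L)_+$ as $\varepsilon\to0$.

*(e).* By uniform continuity, $\mathcal C_{\theta'}(\lambda\varphi)-\mathcal C_\theta(\varphi)\to0$ uniformly in $\varphi$ as $\theta'\to\theta$ and $\lambda\uparrow1$. For $0<x\le x'$, a path admissible for $x$ is admissible for $x'$, and multiplying by $x/x'$ maps paths admissible for $x'$ to paths admissible for $x$. Continuity follows. □

### B.3 Proof of Theorem 4.3

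Write $I=I_{\theta_1}$.

**Lower bound.** Fix $x<\mu_2$ and $\delta>0$ with $x+3\delta<\mu_2$. Put $y=\mu_2-\delta$ and $n=\lceil\ln(4T)/J_y(x+2\delta)\rceil$. By Lemma 4.1, the event $E=\{\rho_{1,n}<x+\delta\}$ has probability at least $e^{-n(I(x)+o(1))}$.

For UCB, $U(x+\delta,n,T)<y$, so Lemma A.4 applies.

For TS, $\rho_{2,m}\to\mu_2>y$ almost surely, so $W<\infty$ by Lemma A.2(a). Choose $M$ with $\mathbb P(W\le M/4)\ge1/2$. This event is independent of $E$. On $E$, for large $T$ and $n\le m\le n+M$, we have $\rho_{1,m}\le x+2\delta$ and hence $\pi_{1,m}\le1/(4T)$. So Lemma A.3(b) applies.

In both cases,
$$R(T)\ge cT\,\mathbb P(E)\ge T^{1-I(x)/J_y(x+2\delta)-o(1)}.$$
Let $\delta\to0$ and optimize over $x$.

**A moment bound.** Fix $a\in(0,\alpha)$ and $z\in(\mu_2,\mu_1)$. On $[0,z]$,
$$I-aJ_{\mu_2}\ge(1-a/\alpha)I(z)=:4\eta>0 .$$
Choose $y\in(\mu_2,z)$ with $aJ_y\le aJ_{\mu_2}+\eta$. Partition $[0,z]$ into finitely many intervals on which $aJ_y$ varies by at most $\eta$. Applying Lemma 4.1 at their right endpoints gives
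$$\mathbb E\big[e^{anJ_y(\rho_{1,n})}\mathbf 1\{\rho_{1,n}\le z\}\big]\le Ce^{-\eta n}.\tag{2}$$

**Plays above level $y$.** We count the plays of an arm $k\ge2$ whose index or sample exceeds $y$. Let $x_0=(\mu_2+y)/2$. The plays at counts $m$ with $\rho_{k,m}>x_0$ have finite expected number, by Lemma 4.2(a). If $\rho_{k,m}\le x_0$ and $m\ge\ln T/J_y(x_0)$, then the UCB index is at most $y$, and the TS sample exceeds $y$ with probability at most $1/T$ per round. The expected total is $O(\ln T)$.

**Remaining mistakes of UCB.** These occur only when the index of arm 1 is at most $y$. In round $t$, this requires $nJ_y(\rho_{1,n})\ge\ln t$ for some $n$. By (2) and Markov's inequality, the probability is at most $Ct^{-a}$. If $\alpha>1$, take $a>1$, and the sum over $t$ is finite. Otherwise the sum is $O(T^{1-a})$ for every $a<\alpha$.

**Remaining mistakes of TS.** These occur in low rounds. By Lemma A.3(a), their expected number is at most
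$$\sum_n\mathbb E\min\{T,\ 1/\pi_{1,n}-1\}.$$
Take $a\le1$. If $\rho_{1,n}>z$, Lemma A.2 bounds the minimum by $C(n+1)e^{-n\,\mathrm{kl}(z,y)}$. Otherwise the minimum is at most
$$T^{1-a}\pi_{1,n}^{-a}\le C(n+1)T^{1-a}e^{anJ_y(\rho_{1,n})}.$$
By (2) the sum is $O(T^{1-a})$. Take $a=1$ if $\alpha>1$, and let $a\uparrow\alpha$ otherwise. □

For Remark 4.4, note that almost surely only finitely many $n$ have $\rho_{1,n}\le z$. The UCB index of arm 1 is then at most $y$ in only finitely many rounds. For TS, $\sum_n(1/\pi_{1,n}-1)$ is almost surely finite, and hence so is the number of low rounds.

### B.4 Proof of Theorem 4.6

Here constants depend only on $K$ and $L$, and $T$ is large. Put $\gamma=L/(1-L)$ and $a_n=\prod_{j=1}^{n-1}(1+L/j)$. Then $n^L\le a_n\le3n^L$.

**Lower bound.** Set
$$n=\lceil(4\ln T)^{1/L}\rceil,\qquad\varepsilon=n^{L-1}/600,\qquad y=1-12\varepsilon .$$
Consider any instance with $\theta_1\ge1-\varepsilon/4$ and $1-\varepsilon\le\theta_2\le1-\varepsilon/2$. Let $B_{k,m}=m-S_{k,m}$ count negative ratings. By Lemma A.2, given the ratings,
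$$\pi_{k,m}=\mathbb P\big(\mathrm{Bin}(m+1,12\varepsilon)>B_{k,m}\big).\tag{3}$$
We verify the two conditions of Lemma A.3(b) with $M=n$.

*Arm 1.* Its first rating is negative with probability at least $L$. Given this, $B_{1,j}$ dominates the chain with $B_1=1$ that increases by one at step $j$ with probability $LB_j/j$. The process $B_j/a_j$ is a martingale with mean one. Its variance is at most
$$\sum_j\frac{La_j/j}{a_{j+1}^2}\le\sum_j\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big)=1.$$
The Paley–Zygmund inequality gives $\mathbb P(B_n\ge a_n/2)\ge1/8$. So with probability at least $L/8$, we have $B_{1,n}\ge h:=n^L/2$. On this event, for $n\le m\le2n$, (3) and Chernoff's bound give
$$\pi_{1,m}\le(36e\,n\varepsilon/h)^h\le e^{-h}\le T^{-2}.$$

*Arm 2.* By Lemma A.1, it suffices to treat $\theta_2=1-\varepsilon$. The first $m_0=\lceil1/\varepsilon\rceil$ ratings are all positive with probability at least $(1-L)(1-\varepsilon)^{m_0}\ge c$. Condition on this and let $Y_m=\theta_2-\rho_{2,m}$. Then $Y_{m_0}=-\varepsilon$ and
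$$\mathbb E[Y_{m+1}\mid Y_m]=\Big(1-\frac{1-L}{m+1}\Big)Y_m,\qquad\mathrm{Var}(Y_{m+1}\mid Y_m)\le\frac{\varepsilon+LY_m}{(m+1)^2}.$$
In particular $\mathbb EY_m\le0$, so the conditional variances have total expectation at most $\varepsilon/m_0\le\varepsilon^2$. The process $Y_m^2$ minus the accumulated conditional variance is a supermartingale. Optional stopping gives
$$4\varepsilon^2\,\mathbb P(\exists m\ge m_0:|Y_m|\ge2\varepsilon)\le2\varepsilon^2.$$
Thus, with unconditional probability at least $c$, we have $B_{2,m}\le3\varepsilon m$ for all $m$. On this event, (3) and Chernoff's bound give $1-\pi_{2,m}\le e^{-\varepsilon(m+1)}$. Hence
$$W\le\sum_{m\ge1}\frac1{e^{\varepsilon m}-1}\le\frac C\varepsilon\ln\frac1\varepsilon\le\frac n4 .$$

The two events are independent, so $N_1(T)\le2n$ with probability at least $c$. Every gap is at least $\varepsilon/4$, which gives $R(T)\ge c\varepsilon T\ge cT(\ln T)^{-1/\gamma}$. The instances considered have volume at least $c\varepsilon^2$, which proves the claim for uniform qualities.

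**Upper bound.** We need a deviation bound that remains sharp for qualities near 0 and 1.

**Lemma B.1.** *In the linear model, let $v=\theta(1-\theta)$. For $d\in(0,1]$ and $m>0$,*
$$\mathbb P\big(\exists n\ge m:|\rho_n-\theta|\ge d\big)\le C\exp\Big(-c\,m\,\frac{d^{\gamma+2}}{v+d}\Big).$$

*Proof.* It suffices to treat $n\in[m,2m]$. The bounds for the blocks $[2^im,2^{i+1}m]$ can then be summed, since the claim is trivial when $md^{\gamma+2}/(v+d)\le1$.

The process $M_j=(S_j-j\theta)/a_j$, $j\ge1$, is a martingale. Put $x=dm^{1-L}/6$. A deviation of size $d$ in the block forces $|M_n|\ge2x$. If $x<1$, then $md^{\gamma+1}\le C$ and the claim is trivial. Otherwise let $j_0=\lfloor x^{1/(1-L)}\rfloor$. Then $1\le j_0<m$ and $|M_{j_0}|\le j_0^{1-L}\le x$.

Run the martingale from $j_0$, and stop it when $|M_j|\ge2x$ or $j=\lfloor2m\rfloor$. Its increments are at most $b=x^{-\gamma}$ in absolute value. Before stopping, the next rating has conditional variance at most $v+|\rho_j-\theta|\le v+6xj^{L-1}$. The total conditional variance is therefore at most
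$$\sigma^2=\sum_{j_0\le j<2m}\frac{v+6xj^{L-1}}{(j+1)^{2L}}\le Cx^{-\gamma}(vm^{1-L}+x)\le Cx^{1-\gamma}\,\frac{v+d}d .$$
Freedman's inequality [7] bounds the probability of moving by $x$ by $2\exp(-x^2/(2\sigma^2+2bx))$. Since $x^{1+\gamma}=c\,md^{1+\gamma}$, this proves the lemma. □

Fix an arm $k$ and write $\Delta=\Delta_k$. If $\Delta\le(\ln T)^{-1/\gamma}$, the arm contributes at most $T(\ln T)^{-1/\gamma}$. Assume otherwise. Let $y=\theta_1-\Delta/2$ and $v=\theta_1(1-\theta_1)$, and define
$$\mathcal T=\{\exists n:\ nJ_y(\rho_{1,n})\ge\tfrac12\ln T\}.$$

Any $\rho<y$ has $\theta_1-\rho\in[d_i,2d_i]$ for some $i\ge0$, where $d_i=2^{i-1}\Delta$. Since $y(1-y)\ge v/2$ and $1-y\ge\Delta/2$,
$$\mathrm{kl}(\rho,y)\le\frac{(y-\rho)^2}{y(1-y)}\le\frac{8d_i^2}v,\qquad\mathrm{kl}(\rho,y)\le(1-\rho)\ln\frac{1-\rho}{1-y}\le2d_i\Big(1+\ln\Big(1+\frac{4d_i}\Delta\Big)\Big).$$
Together these give $\mathrm{kl}(\rho,y)\le C(i+1)d_i^2/(v+d_i)$. So $\mathcal T$ requires, for some $i$, a deviation of size $d_i$ at a count of at least $c(v+d_i)\ln T/((i+1)d_i^2)$. Lemma B.1 and $\Delta^\gamma\ln T\ge1$ yield
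$$\mathbb P(\mathcal T)\le\sum_{i\ge0}C\exp\Big(-c\,\frac{2^{i\gamma}}{i+1}\Delta^\gamma\ln T\Big)\le Ce^{-c\Delta^\gamma\ln T}.$$

Let $n_0=\lceil\Delta^{-\gamma-2}\ln^2T\rceil$. By Lemma B.1, except with probability $C/T$, arms 1 and $k$ stay within $\Delta/4$ of their qualities at all counts $n\ge n_0$. Condition on rating sequences that have this property and lie outside $\mathcal T$.

Each play of arm $k$ occurs either in a low round or with its sample above $y$. At counts $n\ge n_0$, a sample of either arm falls on the wrong side of $y$ with probability at most $e^{-n_0\Delta^2/8}\le C/T$. Arm $k$ is played at most $n_0$ times at smaller counts. By Lemmas A.2(b) and A.3(a), the low rounds in which arm 1 has count below $n_0$ have expected number at most $2n_0^2\sqrt T/\Delta$. Therefore
$$\Delta\,\mathbb EN_k(T)\le CT\Delta e^{-c\Delta^\gamma\ln T}+Cn_0^2\sqrt T .$$
The first term is at most $CT(\ln T)^{-1/\gamma}$ for every $\Delta$. The second is smaller, because $n_0$ is bounded by a power of $\ln T$. Summing over $k$ completes the proof. □

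## C Proofs for Herding-Aware Algorithms

Write $\mathbb P_\vartheta$ for the law of a rating sequence with quality $\vartheta$.

### C.1 Proof of Theorem 5.1

**Lower bound.** Fix $k\ge2$ and $\varepsilon\in(0,1)$. Choose $\theta_1<\theta''<\theta'<1$ and $y\in(\mu_1,\mu(\theta''))$. Suppose $x$ and $D>0$ satisfy $\mathbb P_{\theta'}(\rho_n\le x)\ge ce^{-Dn}$ for all $n$. Then, for all large $t$,
$$U(x,n,t)\ge y\quad\text{whenever }1\le n\le(1-\varepsilon)\ln t/D.\tag{4}$$
Otherwise Lemma A.4, applied to the instance $(\theta',\theta'',\dots,\theta'')$, would give $R(t)\ge ct^\varepsilon$ infinitely often, contradicting consistency.

We use two choices of $(x,D)$. The first is $x=0$ and $D=\mathrm{kl}(0,F(\theta',0))$. The second is any $x\in(0,\mu_k)$ and $D>I_{\theta'}(x)$, which is allowed by Lemmas 4.1 and 4.2(e).

Return to the original instance. The following statements hold with probability tending to one. By consistency, $N_1(T)\ge T/2+1$. The last play of arm 1 then occurs in a round $t\ge T/2$ at a count of at least $T/2$. Its average is at most $(\mu_1+y)/2$, so by regularity its index is below $y$. The index of arm $k$ in that round is thus below $y$ as well.

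By (4) with $x=0$, the count of arm $k$ is at least $c\ln T$. Since $\rho_{k,n}\to\mu_k$ almost surely, its average then exceeds the second choice of $x$. Applying (4) again gives $N_k(T)\ge(1-\varepsilon)\ln(T/2)/D$.

Hence $\liminf\mathbb EN_k(T)/\ln T\ge1/I_{\theta'}(x)$. Let $\theta'\downarrow\theta_1$ and $x\uparrow\mu_k$, using Lemma 4.2(e).

**A matching rule.** We use a Clopper–Pearson bound for the urn:
$$U(\rho,n,t)=\sup\Big(\{\rho\}\cup\{\mu(\vartheta):\mathbb P_\vartheta(\rho_n\le\rho)>\delta_{n,t}\}\Big).$$
The first two regularity conditions are immediate. The third is trivial at $\rho=1$, so fix $\rho<m<1$. Every $\vartheta$ with $\mu(\vartheta)\ge m$ satisfies $F(\vartheta,r)\ge m-L(m-r)_+$. The right side is a non-decreasing $L$-Lipschitz function with values in $(0,1)$ and fixed point $m$. Lemmas A.1 and 4.2(a) give $\mathbb P_\vartheta(\rho_n\le\rho)\le Ce^{-cn}$, uniformly over these $\vartheta$. So $U(\rho,n,t)\le m$ for $t/2\le n\le t$ and large $t$.

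The index of arm 1 at count $n$ in round $t$ is below $\mu_1$ with probability at most $\delta_{n,t}$. As $\sum_{n,t}\delta_{n,t}<\infty$, such rounds contribute $O(1)$.

Fix $\vartheta\in(\theta_k,\theta_1)$ and $x\in(\mu_k,\mu(\vartheta))$. Counts with $\rho_{k,n}>x$ also contribute $O(1)$. Every other play of arm $k$, at a count $n\ge1$, requires $U(x,n,T)\ge\mu_1$. By Lemma A.1 this implies $\mathbb P_\vartheta(\rho_n\le x)>\delta_{n,T}$. Lemma 4.1 then gives $n\le(1+o(1))\ln T/I_\vartheta(x)$. Let $\vartheta\uparrow\theta_1$ and $x\downarrow\mu_k$. □

### C.2 Proof of Theorem 5.2

For one arm, write $\bar F_n(\vartheta)=\frac1n\sum_{j<n}F(\vartheta,\rho_j)$.

**The index of the best arm.** For arm 1 and $\lambda<0$, the variable
$$e^{\lambda S_n}\Big/\prod_{j<n}\big(1+F(\theta_1,\rho_j)(e^\lambda-1)\big)$$
has mean one. Fix $s<n$ and let $q=Q(s/n,n,t)$. On the event $\{S_n=s,\ \bar F_n(\theta_1)>q\}$, the AM–GM inequality shows that the variable is at least $e^{\lambda s}/(1+q(e^\lambda-1))^n$. Markov's inequality, optimized over $\lambda$, bounds the probability of this event by $e^{-n\,\mathrm{kl}(s/n,q)}=\delta_{n,t}/n$. For $s=n$ the event is empty. Summing over $s$, $n$ and $t$, the expected number of rounds with $V_1<\theta_1$ is at most an absolute constant.

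**Upper bound.** Apart from these rounds and its first play, arm $k$ is played at most
$$Z_T=\#\{1\le n\le T:\bar F_n(\theta_1)\le Q(\rho_n,n,T)\}$$
times, where all quantities now refer to arm $k$. Almost surely, $\rho_n\to\rho_\infty$ and $\bar F_n(\theta_1)\to F(\theta_1,\rho_\infty)>\rho_\infty$. The definition of $Q$ therefore gives
$$\limsup_T\frac{Z_T}{\ln T}\le\frac1{\mathrm{kl}(\rho_\infty,F(\theta_1,\rho_\infty))}\quad\text{almost surely}.$$

To pass to expectations, let $2\eta=\min_\rho\big(F(\theta_1,\rho)-F(\theta_k,\rho)\big)>0$. Let $Z'$ count the $n$ with $\rho_n>\bar F_n(\theta_k)+\eta$. The Azuma–Hoeffding inequality gives $\mathbb EZ'\le\sum_{n\ge1}e^{-2n\eta^2}\le1/(2\eta^2)$. By Pinsker's inequality, every other $n$ counted by $Z_T$ satisfies $2n\eta^2\le\ln(n/\delta_{n,T})\le6\ln T$. Hence
$$Z_T\le Z'+3\eta^{-2}\ln T,$$
and the reverse Fatou lemma gives the asymptotic upper bound.

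In the linear model $2\eta=(1-L)\Delta_k$, so $\mathbb EN_k(T)\le C\ln T/((1-L)\Delta_k)^2$ with an absolute constant. Splitting the arms at the gap $\sqrt{K\ln T/T}/(1-L)$ gives the worst-case bound.

**Lower bound.** We use the change of measure of Lai and Robbins [12], with a random information rate. Replace $\theta_k$ by $\theta'\in(\theta_1,1)$, and call the new law $\mathbb P'$. Let $\ell_n$ be the log-likelihood ratio of $\theta_k$ to $\theta'$ for the first $n$ ratings of arm $k$. Its increments are bounded and have conditional means $\mathrm{kl}(F(\theta_k,\rho_j),F(\theta',\rho_j))$. The martingale strong law gives
$$\ell_n/n\to D:=\mathrm{kl}(\rho_\infty,F(\theta',\rho_\infty))\quad\text{almost surely},$$
and $D$ lies between two positive constants.

For a consistent algorithm and $\varepsilon\in(0,1/2)$,
$$\mathbb P\big(N_k(T)\le T/2,\ \ell_{N_k(T)}\le(1-\varepsilon)\ln T\big)\le T^{1-\varepsilon}\,\mathbb P'(N_k(T)\le T/2)\le T^{-\varepsilon+o(1)}.$$
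With probability tending to one, $\ell_n\le(1-\varepsilon)\ln T$ for all $n\le(1-2\varepsilon)\ln T/D$. Combining these facts, $N_k(T)>(1-2\varepsilon)\ln T/D$ with probability tending to one. Since $1/D$ is bounded,
$$\liminf_T\frac{\mathbb EN_k(T)}{\ln T}\ge(1-2\varepsilon)\,\mathbb E[1/D].$$
Let $\varepsilon\to0$ and $\theta'\downarrow\theta_1$, using monotone convergence, and sum over $k$. □
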